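\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Using Cuts to Prove the Hardness of\\ Nonnegative Matrix Underapproximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonnegative Matrix Underapproximation (NMU) asks for the best approximation from
below of a nonnegative matrix by a product of two low-rank nonnegative matrices.
Gillis and Glineur proved that it is NP-hard for every fixed factorization rank.
Their proof rounds optimal solutions to bicliques and then invokes Peeters'
theorem on the maximum edge biclique problem.

We give a short direct proof that needs neither step. Add a constant to the
off-diagonal entries of the adjacency matrix of a graph. The zero diagonal then
forces the two vectors of a rank-one underapproximation to have disjoint
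supports, and MAX-CUT reduces to NMU by counting entries. A second, independent
reduction of the same length covers binary input matrices.
\end{abstract}

\section{Introduction}

Nonnegative Matrix Factorization (NMF) represents nonnegative data as sums of a
few nonnegative parts. In order to extract these parts one at a time, Gillis and
Glineur~\cite{GG} required the approximation to stay below the data, so that the
residual remains nonnegative. For $M\in\mathbb{R}^{m\times n}_+$ and
$1\le r<\min(m,n)$, this gives the \emph{Nonnegative Matrix Underapproximation}
problem\footnote{Matrix inequalities are entrywise,
$\|A\|_F^2=\sum_{i,j}A_{ij}^2$, and $A_{:k}$ and $A_{k:}$ are column $k$ and row
$k$ of $A$. Graphs are simple and undirected.}
\begin{equation}
\min_{V\in\mathbb{R}^{m\times r}_+,\ W\in\mathbb{R}^{r\times n}_+}
\|M-VW\|_F^2 \quad\text{subject to}\quad VW\le M. \tag{NMU}\label{NMU}
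\end{equation}
We call the objective the \emph{error}. The decision version asks whether some
feasible pair $(V,W)$ has error at most a given number $\theta$.

The main complexity result of \cite[Theorem~3]{GG} is that \eqref{NMU} is
NP-hard for every fixed $r$. Its proof shows that, for a binary matrix, the
rank-one problem is equivalent to the maximum edge biclique problem. It then
describes the optimal rank-$r$ solutions for a block diagonal matrix. The
hardness itself comes from a separate paper of Peeters~\cite{Pee}.

Our proof rests on the observation that a zero diagonal already makes NMU a cut
problem. If $0\le vw^T\le M$ and $M_{ii}=0$, then $v_iw_i=0$, so that $i$ belongs
to at most one of the supports of $v$ and $w$. When the other entries of $M$ are
nearly constant, their small variations can record the edges of a graph. No
property of optimal solutions is needed, since the error of every feasible
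solution can be bounded from its support alone.

Section~\ref{nmu} gives this bound, reviews earlier work and proves the theorem,
assuming only that MAX-CUT is NP-hard. The argument of \cite{GG} also shows that
the problem stays hard for binary matrices. Section~\ref{binary} recovers this
refinement, assuming only that CLIQUE is NP-hard.

\section{Nonnegative Matrix Underapproximation}\label{nmu}

\subsection{Supports}

A \emph{positive rectangle} of $M$ is a set of positions $I\times J$, possibly
empty, on which all entries of $M$ are positive. Its \emph{weight} is
$\sum_{i\in I,\,j\in J}M_{ij}^2$.

\begin{lemma}\label{support}
If all positive rectangles of $M$ have weight at most $\mu$, then every feasible
solution of \eqref{NMU} has error at least $\|M\|_F^2-r\mu$.
\end{lemma}
\begin{proof}
Since $0\le V_{:k}W_{k:}\le M$, the support of each term $V_{:k}W_{k:}$ is a
positive rectangle. These $r$ rectangles have total weight at most $r\mu$. At
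every position $(i,j)$ outside them, $VW$ vanishes and the contribution to the
error is $M_{ij}^2$.
\end{proof}

\subsection{Related work}

The closest work is \cite{GG}, from which we keep two ideas: viewing the support
of a rank-one term as a rectangle, and passing to rank $r$ by repeating a matrix
along the diagonal.

Peeters~\cite{Pee} reduced CLIQUE to the maximum edge biclique problem using the
vertex--edge non-incidence matrix of a graph, padded with all-ones columns.
Laurent, Polak and Vargas~\cite{LPV} obtained another proof through balanced
independent sets. They use, as we do, the fact that a product of two numbers with
a given sum is largest when they are equal. More recently,
Manurangsi~\cite[Appendix~B]{Man} proved a stronger promise version from 3-SAT,
with a graph of partial assignments. We use none of these theorems, but the
construction of Section~\ref{binary} is a variant of Peeters' construction.

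Gillis and Vavasis~\cite{GV} reduced MAX-CUT to rank-one approximation in the
$\ell_1$ norm by means of Hadamard blocks. Vandaele~\cite{Van} reduced CLIQUE to
rank-two NMF by bordering an adjacency matrix and giving it a large diagonal.
Finally, adding vertices in order to balance a cut goes back to Garey, Johnson
and Stockmeyer~\cite{GJS}. We know of no earlier direct reduction from MAX-CUT
to NMU.

\subsection{Complexity}

For disjoint sets $I,J$ of vertices of a graph, let $e(I,J)$ be the number of
edges joining $I$ to $J$. A \emph{cut} is a partition $(I,J)$ of the vertices,
and its \emph{size} is $e(I,J)$. The following problem is
NP-complete~\cite{GJS}.
\begin{quote}
MAX-CUT. Given a graph $G$ with $p$ vertices and an integer $1\le c\le p^2$, does
$G$ have a cut of size at least $c$?
\end{quote}

Add $p$ isolated vertices to $G$. This leaves the cut sizes unchanged, and each
of them is now attained by a cut with $p$ vertices on each side. Define a
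$2p\times2p$ matrix $B$ and an integer $\tau$ by
\[
B_{ij}=\begin{cases}
0 & \text{if } i=j,\\
c+1 & \text{if $i$ and $j$ are adjacent},\\
c & \text{otherwise},
\end{cases}
\qquad\qquad \tau=c^2p^2+2c^2 .
\]

\begin{lemma}\label{cut}
The pair $(B,\tau)$ has the following properties.
\begin{itemize}
\item[(a)] For a yes-instance, $B$ has a nonnegative rank-one underapproximation
with error at most $\|B\|_F^2-\tau$.
\item[(b)] For a no-instance, all positive rectangles of $B$ have weight at most
$\tau-1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take a cut with $|I|=|J|=p$ and $e(I,J)\ge c$. The rank-one matrix equal to
$c$ on $I\times J$ and to $0$ elsewhere lies below $B$. Subtracting it lowers
each squared entry in $I\times J$ by $c^2$ at a non-edge, and by
$(c+1)^2-1=c^2+2c$ at an edge. The total decrease is
$c^2p^2+2c\,e(I,J)\ge\tau$.

(b) A positive rectangle $I\times J$ avoids the diagonal, so $I$ and $J$ are
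disjoint. Hence $|I|\,|J|\le p^2$. Also $e(I,J)\le c-1$, because $(I,J)$ extends
to a cut. The weight of the rectangle is therefore
\[
c^2|I|\,|J|+(2c+1)\,e(I,J)\ \le\ c^2p^2+(2c+1)(c-1)\ =\ \tau-c-1. \qedhere
\]
\end{proof}

The two lemmas settle the rank-one case, and taking $r$ copies of $B$ settles
every rank.

\begin{theorem}\label{main}
For every fixed $r\ge1$, problem \eqref{NMU} is strongly NP-hard.
\end{theorem}
\begin{proof}
Let $M=\operatorname{diag}(B,\dots,B)$ with $r$ blocks, so that both dimensions
of $M$ exceed $r$, and let $\theta=\|M\|_F^2-r\tau$.

For a yes-instance, placing the underapproximation from (a) in each block gives a
feasible solution with error at most $\theta$. For a no-instance, note that a
positive rectangle of $M$ lies within one diagonal block, since all other entries
are zero. By (b) and Lemma~\ref{support}, every feasible solution has error at
least $\|M\|_F^2-r(\tau-1)=\theta+r>\theta$.

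Finally, $\theta$ and the entries of $M$ are polynomially bounded integers
computable in polynomial time.
\end{proof}

\begin{example}
Let $G$ be a triangle, so that $p=3$ and the largest cut has size $2$. For $c=2$,
this cut lowers the error by $36+8=44=\tau$. For $c=3$, no positive rectangle
weighs more than $81+14=95$, whereas $\tau=99$.
\end{example}

\section{A reduction for binary matrices}\label{binary}

To obtain hardness for binary matrices, it is enough to find a binary $B$ with
properties (a) and (b). We start from another NP-complete problem~\cite{Kar}.
\begin{quote}
CLIQUE. Given a graph with $q$ vertices and an integer $1\le k\le q$, does the
graph have $k$ pairwise adjacent vertices?
\end{quote}

Add $k$ isolated vertices, and then $2q-k$ vertices adjacent to each other and to
all the rest. This raises the clique number by $2q-k$. The new graph $G$ has $3q$
vertices, and the question becomes whether it has a clique of size $2q$.

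Index the rows of $B$ by the vertices $x$ of $G$, and its columns by the ordered
pairs $(i,j)$ of equal or adjacent vertices. Set
\[
B_{x,(i,j)}=\begin{cases}
0 & \text{if } x\in\{i,j\},\\
1 & \text{otherwise},
\end{cases}
\qquad\qquad \tau=4q^3 .
\]
The use of non-incidence is due to Peeters~\cite{Pee}. We replace his edges and
padding columns by ordered pairs, so that a clique of size $s$ accounts for
exactly $s^2$ columns and the analysis comes down to one identity.

\begin{lemma}\label{clique}
This pair $(B,\tau)$ has properties (a) and (b) of Lemma~\ref{cut}.
\end{lemma}
\begin{proof}
(a) If $S$ is a clique of size $2q$, the $q$ rows outside $S$ and the $4q^2$
columns in $S\times S$ form a rectangle of $\tau$ ones. Take its indicator
matrix.

(b) Let $I\times J$ be a positive rectangle, let $S$ be the set of vertices
outside $I$, and put $s=|S|$. Then $J\subseteq S\times S$, so the weight is the
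integer
\[
|I|\,|J|\ \le\ (3q-s)s^2\ =\ \tau-(s-2q)^2(s+q)\ \le\ \tau .
\]
Equality throughout would force $s=2q$ and then $J=S\times S$. This would make
$S$ a clique of size $2q$, which a no-instance does not have.
\end{proof}

\begin{theorem}
For every fixed $r\ge1$, problem \eqref{NMU} is NP-hard for
$M\in\{0,1\}^{m\times n}$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{clique} in place of Lemma~\ref{cut} in the proof of
Theorem~\ref{main}.
\end{proof}

\section{Conclusion}

The hardness of NMU can be read off an adjacency matrix with a constant added
outside its diagonal. A large cut gives an explicit good solution, and when there
is no large cut, no feasible support carries enough weight. The same support
bound, applied to a non-incidence matrix, handles binary inputs. Either reduction
proves the theorem of Gillis and Glineur for every fixed rank, without analyzing
optimal solutions and without assuming the hardness of a biclique problem.

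\end{document}
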